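# On the Convergence of Possibilistic Clustering Algorithms with Re-estimated Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorems of Zhou, Cao and Yang for possibilistic clustering assume that the cluster scales are fixed. We study the algorithms when the scales are re-estimated at every iteration as $K$ times the weighted variance, with or without relaxation. For PCA96, PCA03, PCA06, and PCA93 with fuzzifier $m=2$, the whole iterative sequence converges from every initialization. Each cluster either tends to a fixed point of the updates or collapses onto a data point. A modified scale rule gives the same result for PCA93 with any $m>1$. The restriction on the variance rule is sharp. In dimension at least three, among positive, nonincreasing, smooth weights with $tw(t)\to0$, it converges for all data, initializations and $K$ exactly when the weight is exponential or of Student type. For PCA93 this means $m=2$. For the usual constant $K=1$, PCA93 oscillates on open sets of data and initializations when $1<m<2$ and the dimension exceeds $m/(m-1)$, and in every dimension when $m>3$.

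**Keywords:** Possibilistic clustering, scale estimation, convergence, oscillation

## 1 Introduction

A possibilistic clustering algorithm (PCA) describes a data set $X=\{x_1,\dots,x_n\}\subset\mathbb R^p$ by $c$ centers $a_i$ and memberships $\mu_{ij}$, which need not sum to one over $i$. The first such algorithm, due to Krishnapuram and Keller [7], alternately minimizes

$$\sum_{i=1}^c\sum_{j=1}^n\mu_{ij}^m\|x_j-a_i\|^2+\sum_{i=1}^c\eta_i\sum_{j=1}^n(1-\mu_{ij})^m$$

in the memberships and the centers. Here $m>1$ is the fuzzifier and $\eta_i>0$ is the scale of cluster $i$. Following Zhou, Cao and Yang [16], we call this algorithm PCA93, and write PCA96, PCA03 and PCA06 for the variants in [8], [4] and [15]. All four have updates of the form

$$t_{ij}=\frac{\|x_j-a_i\|^2}{\eta_i},\qquad \mu_{ij}=\mu(t_{ij}),\qquad a_i^+=\frac{\sum_jw(t_{ij})x_j}{\sum_jw(t_{ij})}.\tag{1}$$

With $r=1/(m-1)$, $q=r+1$ and $k(t)=\int_t^\infty w$, the functions are as follows.

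| Algorithm | membership $\mu(t)$ | weight $w(t)$ | $k(t)$ |
|---|---|---|---|
| PCA93 | $(1+t^r)^{-1}$ | $(1+t^r)^{-m}$ | $1-t(1+t^r)^{-1/r}$ |
| PCA96 | $e^{-t}$ | $e^{-t}$ | $e^{-t}$ |
| PCA03 | $(1+t)^{-r}$ | $(1+t)^{-q}$ | $(1+t)^{-r}/r$ |
| PCA06 | $e^{-t/m}$ | $e^{-t}$ | $e^{-t}$ |

In [15] the scales of PCA06 are all set to the sample variance divided by $m^2\sqrt c$. The standard estimate of a scale ([7]; equation (49) of [16]) is

$$\hat\eta_i=K\,\frac{\sum_jw(t_{ij})\|x_j-a_i^+\|^2}{\sum_jw(t_{ij})},\tag{2}$$

where $K>0$ is usually $1$. We call (2) the *variance rule*. Krishnapuram and Keller mention that the scales could be updated during the iteration, but advise fixing them for stability.

The convergence theory has followed this advice. For fixed scales, the main theorem of [16] shows that every convergent subsequence of PCA93 tends to a local minimizer or a saddle point. The same is shown there for PCA96 and PCA03, while PCA06 is left open. Related fixed-scale results are in [4] and [6]. A center with a fixed scale follows a mean shift iteration, and Yamasaki and Tanaka [14] proved convergence of the whole mean shift sequence, with rates, under a Łojasiewicz hypothesis. Convergence of the whole sequence for fixed scales is therefore essentially known.

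Much less is known when the scales move. Xenaki, Koutroumbas and Rontogiannis [13] adapt them by a different rule and point out that the existing convergence results then cease to apply. The closest results we know come from robust statistics. For exponential weights, Fujisawa and Eguchi [3] showed that a covariance version of (1)–(2) improves the $\gamma$-divergence monotonically; see [12] for its use in clustering. For the Student likelihood, an update normalized as in (2) is due to Kent, Tyler and Vardi [5]. Monotonicity alone does not give convergence here, because the objective is unbounded as a scale tends to zero.

In this paper we remove the assumption of fixed scales and determine when it can be removed.

- Under the variance rule, the whole sequence converges for PCA96, PCA06, PCA03, and PCA93 with $m=2$. Under a modified rule it converges for PCA93 with every $m>1$. This holds for all data with two distinct points, all initializations and all $K$. The limit is a fixed point or a collapsed cluster (Theorem 2).
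- Let $p\ge3$, and consider positive, nonincreasing, smooth weights with $tw(t)\to0$. The variance rule converges for all data, initializations and $K$ only for the weights of PCA96 and PCA03, up to rescaling (Theorem 5). For each other weight and suitable $K$, even the subsequential conclusion of [16] fails on open sets of data and initializations.
- For PCA93 with $K=1$, this failure occurs if $1<m<2$ and $p>m/(m-1)$, and also if $m>3$ and $p\ge1$ (Corollary 1).

Section 2 defines the iteration and recalls the tool we need. Section 3 proves convergence, and Section 4 proves the converse results. Section 5 summarizes the argument and lists what remains open.

## 2 The PCAs with re-estimated scales

### 2.1 Problem description

The clusters evolve independently, so we follow one of them and drop the index $i$. We assume that $X$ contains two distinct points, and write $d_X$ for its diameter. A *state* is a pair $y=(a,\eta)\in\mathbb R^p\times(0,\infty)$. Fix $K>0$ and a relaxation parameter $\theta\in[0,1]$. One iteration consists of the following steps.

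**Step 1** Compute $t_j=\|x_j-a\|^2/\eta$, $\mu_j=\mu(t_j)$, $w_j=w(t_j)$ and $W=\sum_jw_j$.

**Step 2** Set $a^+=\sum_jw_jx_j/W$.

**Step 3** Set $\hat\eta=K_*V(a^+)$, where $V(b)=\sum_jw_j\|x_j-b\|^2/W$.

**Step 4** Set $\eta^+=(1-\theta)\eta+\theta\hat\eta$.

The variance rule is $K_*=K$. For PCA93 we also introduce the *modified rule*

$$K_*=(K+m)\frac WB,\qquad B=\sum_j\bigl(1-(1-\mu_j)^m\bigr).\tag{3}$$

Write $Ty=(a^+,\eta^+)$ and $y^{(l)}=T^ly^{(0)}$. The map $T$ is continuous, and

$$V(b)=V(a^+)+\|b-a^+\|^2.\tag{4}$$

For $\theta=0$ the rule plays no role and we recover the algorithms of [16]. For $\theta=1$ the scale is fully re-estimated. A run started from a membership matrix takes the above form after its first center update.

We prove convergence in three cases, each with an exponent $s$.

- **Case I:** PCA96 or PCA06, variance rule, $s=1/K$.
- **Case II:** PCA03 with any $m>1$, variance rule, $s=r/(K+1)$. This includes PCA93 with $m=2$, which has the same updates as PCA03 with $m=2$.
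- **Case III:** PCA93 with any $m>1$, modified rule, $s=1/(K+m-1)$.

In Case I we redefine $r=s+1$ and $q=r+1$. Then in all three cases

$$0<s<r,\qquad k(t)\le Ct^{-r}.\tag{5}$$

Throughout, $C$ and $c_0$ denote positive constants that may change from line to line.

### 2.2 Proof strategy

The objective functions of the PCAs need not be monotone when $\eta$ changes. We use instead

$$L(a,\eta)=\eta^{-s}\sum_{j=1}^nk\bigl(\|x_j-a\|^2/\eta\bigr).\tag{6}$$

This function is positive, and it is $C^1$ because $k'=-w$ is continuous on $[0,\infty)$. We show that $L$ increases along the iteration, and that a sequence which leaves every compact set is captured by a single data point. On compact sets we use the following result in place of Zangwill's theorem.

Let $\mathbb R_{\rm an}^{\mathbb R}$ be the structure generated by restricted analytic functions and real powers. Miller [11] proved that it is o-minimal and polynomially bounded, so Kurdyka's gradient inequality [9] takes the following form.

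**Theorem 1 ([9], [11])** *Let $f$ be a $C^1$ function on a bounded open set, definable in $\mathbb R_{\rm an}^{\mathbb R}$, and let $f^*\in\mathbb R$. There are $c_0,\delta>0$ and $\alpha\in(1/2,1)$ such that $\|\nabla f\|\ge c_0(f^*-f)^\alpha$ wherever $0<f^*-f<\delta$.*

On a bounded box where $\eta$ is bounded away from zero, $L$ is built from arithmetic operations, real powers and the exponential on a compact interval. So Theorem 1 applies to $L$ and to $L(\cdot,\eta)$.

## 3 Convergence in Cases I–III

### 3.1 Ascent constraint

Fix a state $y=(a,\eta)$ and the quantities computed from it in Section 2.1. For $v\ge0$ and $\eta'>0$ define

$$R(v,\eta')=\begin{cases}\eta'^{-s}\,k(v/\eta')\,\dfrac{\sum_jk(t_j)}{k(V(a)/\eta)}&\text{in Cases I and II},\\[3mm]\eta'^{-s}\,(B-Wv/\eta')&\text{in Case III}.\end{cases}$$

**Lemma 1** *We have $L(b,\eta')\ge R(V(b),\eta')$ for all states $(b,\eta')$, with equality at $(a,\eta)$. Moreover,*

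$$\partial_vR=-P_1,\qquad\partial_{\eta'}R=P_2\,(K_*v-\eta'),\tag{7}$$

*where $P_1$ and $P_2$ are positive continuous functions of $(y,v,\eta')$.*

**Proof:** Put $t_j'=\|x_j-b\|^2/\eta'$. In Case I, Jensen's inequality gives

$$\sum_je^{-t_j'}=\sum_jw_je^{t_j-t_j'}\ge W\exp\bigl(V(a)/\eta-V(b)/\eta'\bigr).$$

In Case II, Hölder's inequality gives

$$\sum_j(1+t_j)^{-r}\le\Bigl(\sum_jw_j(1+t_j')\Bigr)^{r/q}\Bigl(\sum_j(1+t_j')^{-r}\Bigr)^{1/q}.$$

The left side equals $W(1+V(a)/\eta)$, and the first sum on the right equals $W(1+V(b)/\eta')$. Hence

$$\sum_j(1+t_j')^{-r}\ge\Bigl(\frac{1+V(a)/\eta}{1+V(b)/\eta'}\Bigr)^r\sum_j(1+t_j)^{-r}.$$

In Case III, convexity of $k$ gives $k(t_j')\ge k(t_j)+w_jt_j-w_jt_j'$. The table shows that $k(t_j)+w_jt_j=1-(1-\mu_j)^m$, and we sum over $j$.

In each case this is the asserted bound, with equality when $t_j'=t_j$ for all $j$. Clearly $\partial_vR<0$. Differentiation in $\eta'$ gives (7), with $P_2$ equal to

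$$\frac{sR}{\eta'^2},\qquad\frac{sR}{\eta'(\eta'+v)},\qquad\frac{sB}{\eta'^{\,s+2}}$$

in the three cases respectively. □

From now on $\nabla L$ denotes the full gradient if $\theta>0$, and the gradient in $a$ if $\theta=0$.

**Lemma 2** *We have $L(Ty)\ge L(y)$ for every state. On each compact set of states there is $c_0>0$ such that*

$$L(Ty)-L(y)\ge c_0\|Ty-y\|^2,\qquad\|Ty-y\|\ge c_0\|\nabla L(y)\|.\tag{8}$$

**Proof:** By Lemma 1,

$$L(Ty)-L(y)\ge\int_{V(a^+)}^{V(a)}P_1(y,v,\eta)\,dv+\int_\eta^{\eta^+}P_2(y,V(a^+),\eta')\,(\hat\eta-\eta')\,d\eta'.$$

Both terms are nonnegative, by (4) and because $\eta^+$ lies between $\eta$ and $\hat\eta$. On a compact set of states, $P_1$ and $P_2$ are bounded above and away from zero over these ranges of integration. The first term is then at least $c_0\|a^+-a\|^2$. The second is at least

$$c_0(\theta-\theta^2/2)(\hat\eta-\eta)^2\ge\tfrac12c_0(\eta^+-\eta)^2.$$

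The function $L(b,\eta')-R(V(b),\eta')$ has a minimum at $y$, so its gradient vanishes there. By (4) and (7),

$$\nabla_aL(y)=2P_1(a^+-a),\qquad\partial_\eta L(y)=P_2\bigl(\hat\eta-\eta+K_*\|a^+-a\|^2\bigr).$$

Since $\eta^+-\eta=\theta(\hat\eta-\eta)$, the second inequality in (8) follows. □

### 3.2 Compactness constraint

For $0\le\mu\le1$ we have $\mu^m\le1-(1-\mu)^m\le m\mu$. Thus $K_*$ is bounded in all three cases. Also $a^{(l)}\in\operatorname{conv}(X)$ for $l\ge1$, and $V(a^+)\le d_X^2$. So the iterates are bounded, and compactness can fail only through $\eta$ approaching zero.

For a data point $x_*$, put

$$E(y)=\eta+\|a-x_*\|^2,\qquad t_*(y)=\|a-x_*\|^2/\eta.$$

**Lemma 3** *Let $\theta>0$. There are $\delta,C>0$ such that, for every data point $x_*$ and every state with $E=E(y)\le\delta$,*

$$E(Ty)\le(1-\theta)E+CE^q\le(1-\theta/2)E,\qquad t_*(Ty)\le CE^q\,(1+t_*(y)).\tag{9}$$

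**Proof:** Let $\Delta$ be the least distance between distinct data points, and take $\delta\le\Delta^2/16$. Then $\|x_j-a\|\ge3\Delta/4$ whenever $x_j\ne x_*$. Let $\pi>0$ be the sum of $w_j/W$ over these $j$. We claim that

$$\pi\le n\,\frac{w(9\Delta^2/(16\eta))}{w(t_*)}\le CE^q.$$

In Cases II and III this holds because $w(t)$ lies between two positive multiples of $(1+t)^{-q}$, and $1+t_*=E/\eta$. In Case I the quotient is at most $e^{-\Delta^2/(2\eta)}\le C\eta^q$.

Next,

$$\|a^+-x_*\|\le\pi d_X,\qquad V(a^+)\le V(x_*)\le\pi d_X^2.$$

These bounds give the estimates for $E(Ty)$ when $\delta$ is small, since $q>1$. For small $\delta$ we also have $\|a^+-x_*\|\le\Delta/2$, and hence $V(a^+)\ge\pi\Delta^2/4$.

Finally, $K_*\ge c_0/(1+t_*)$. This is obvious in Cases I and II. In Case III, $\mu_*=\mu(t_*)$ is the largest membership, so

$$\frac WB\ge\frac{\mu_*^m}{nm\mu_*}=\frac{(1+t_*^r)^{-1/r}}{nm}\ge\frac{c_0}{1+t_*}.$$

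Therefore

$$t_*(Ty)\le\frac{\pi^2d_X^2}{\theta K_*V(a^+)}\le C\pi(1+t_*).\qquad\square$$

**Lemma 4** *Either the iterates lie in a compact subset of $\mathbb R^p\times(0,\infty)$, or $\theta>0$ and there is a data point $x_*$ for which $E(y^{(l)})\to0$ geometrically and $t_*(y^{(l)})\to0$.*

**Proof:** If the first alternative fails, then $\theta>0$ and $\eta^{(l)}\to0$ along a subsequence. By Lemma 2 and (5),

$$0<L(y^{(0)})\le L(y^{(l)})\le C\,(\eta^{(l)})^{r-s}\Bigl(\min_j\|x_j-a^{(l)}\|\Bigr)^{-2r}.$$

Since $s<r$, the distance from $a^{(l)}$ to $X$ tends to zero along that subsequence. Thus $E(y^{(l)})\le\delta$ for some $l$ and some $x_*$.

From then on Lemma 3 applies at every step, so $E$ decreases geometrically. The last inequality in (9) shows first that $t_*$ is bounded and then that it tends to zero. □

### 3.3 Convergence theorem

**Theorem 2 (Convergence with re-estimated scales)** *Consider Case I, II or III, with any $K>0$ and $\theta\in[0,1]$, and any data set containing two distinct points. For every initial state,*

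$$\sum_l\|y^{(l+1)}-y^{(l)}\|<\infty.$$

*The states converge to a point $y^*=(a^*,\eta^*)$, with $\|y^{(l)}-y^*\|=O(l^{-\gamma})$ for some $\gamma>0$, and the memberships converge. Exactly one of the following holds.*

1. *$\eta^*>0$, $Ty^*=y^*$ and $\nabla L(y^*)=0$.*
2. *$\theta>0$, $\eta^*=0$ and $a^*$ is a data point. The membership of $x_j$ tends to $1$ if $x_j=a^*$, and to $0$ otherwise. The convergence of the states is at least geometric.*

**Proof:** In the second alternative of Lemma 4, all the assertions follow at once, with conclusion 2.

In the first alternative we use the standard Łojasiewicz argument of [1] and [2]. The values $L(y^{(l)})$ increase to a finite limit $L^*$. Put $\Gamma_l=L^*-L(y^{(l)})$. If some $\Gamma_l$ is zero, the sequence is constant from then on, by (8). Otherwise, for large $l$, concavity of $t^{1-\alpha}$, (8) and Theorem 1 give

$$\Gamma_l^{1-\alpha}-\Gamma_{l+1}^{1-\alpha}\ge(1-\alpha)\Gamma_l^{-\alpha}(\Gamma_l-\Gamma_{l+1})\ge c_0\|y^{(l+1)}-y^{(l)}\|.$$

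Summation shows that the length is finite and that $\|y^{(l)}-y^*\|\le C\Gamma_l^{1-\alpha}$.

The same inequalities give $\Gamma_l-\Gamma_{l+1}\ge c_0\Gamma_l^{2\alpha}$. By convexity of $t^{1-2\alpha}$, we get $\Gamma_{l+1}^{1-2\alpha}-\Gamma_l^{1-2\alpha}\ge c_0$. The rate follows with $\gamma=(1-\alpha)/(2\alpha-1)$. Continuity gives convergence of the memberships and $Ty^*=y^*$, and (8) then gives $\nabla L(y^*)=0$. □

In conclusion 1, the limiting center and memberships satisfy both update equations at the scale $\eta^*$. This is the property that characterizes the solution set in [16]. For $\theta=0$ only conclusion 1 is possible, so Theorem 2 contains the three convergence theorems of [16] and also covers PCA06. For $\theta>0$, conclusion 2 cannot be omitted: by Lemma 3 it occurs on an open set of initial states for every data set.

## 4 Oscillation for other weights

In this section we use the variance rule with $\theta\in(0,1]$. The iteration then depends on the membership function only through $w$.

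Call $w:[0,\infty)\to(0,\infty)$ *admissible* if it is continuous, nonincreasing, $C^\infty$ on $(0,\infty)$, and $tw(t)\to0$ as $t\to\infty$. All the weights in the table are admissible. Call $w$ *exceptional* if

$$w(t)=C_1e^{-C_2t}\quad\text{or}\quad w(t)=C_1(1+C_2t)^{-q},\qquad C_1,C_2>0,\ q>1.$$

We write

$$g(t)=-tw'(t)/w(t),\qquad\psi(t)=(Kt-1)w(t).$$

We say that the algorithm *oscillates in $\mathbb R^p$* if the following holds for all large $n$. There are a nonempty open set of data sets in $(\mathbb R^p)^n$ and a nonempty open set of initial states such that every resulting sequence stays in a compact set of states and satisfies

$$\inf_l\|a^{(l+1)}-a^{(l)}\|>0.$$

No accumulation point of such a sequence satisfies the center equation $a^+=a$. So the conclusion of [16] fails along every subsequence.

### 4.1 Trapping sets

It is convenient to replace the data by a nonzero finite positive measure $\nu$ with compact support. Put $u=\ln\eta$, $t=e^{-u}\|x-a\|^2$, and

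$$W=\int w(t)\,d\nu,\qquad F=\int w(t)(x-a)\,d\nu,\qquad G=\int\psi(t)\,d\nu.$$

By (4), the iteration map $T_\nu$ is

$$a^+=a+\frac FW,\qquad u^+=u+\ln\Bigl(1+\theta\frac GW-\theta Ke^{-u}\frac{\|F\|^2}{W^2}\Bigr).\tag{10}$$

**Lemma 5** *Suppose that, for some $\nu$, there is a nonempty compact set of states $\Omega$ such that $T_\nu(\Omega)\subset\operatorname{int}\Omega$ and $F\ne0$ on $\Omega$. Then the algorithm oscillates.*

**Proof:** Multiplying $\nu$ by a constant does not change $T_\nu$, so let $\nu$ be a probability measure. It is a weak limit of empirical measures of $n$ points in its support, as $n\to\infty$.

The integrands are jointly continuous, so the corresponding functions $W,F,G$ converge uniformly on $\Omega$. Both hypotheses therefore hold for these data sets when $n$ is large, and also for all sufficiently close data sets. Every sequence starting in $\operatorname{int}\Omega$ stays in $\Omega$, where $\|F\|/W$ has a positive minimum. □

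### 4.2 Rotating centers

We shall make the scale respond to one coordinate of the center, and make a second coordinate respond to the scale. This feedback turns the center around the origin. The next lemma shows that a nonexceptional weight leaves enough freedom to arrange it.

**Lemma 6** *If $w$ is admissible and not exceptional, then $w$, $w'$ and $tw'$ are linearly independent on some compact interval $I\subset(0,\infty)$.*

**Proof:** Otherwise the spaces of linear relations on the intervals $[1/N,N]$ are nonzero and nested. Hence there is a nontrivial relation $(\alpha+\beta t)w'=-\gamma w$ on all of $(0,\infty)$.

Since $w$ is not constant, $\gamma\ne0$. Since $w>0$, the factor $\alpha+\beta t$ has no positive zero. If $\beta=0$, then $w$ is exponential. If $\beta\ne0$, then $w=C(t+t_0)^{-q}$ with $t_0\ge0$, and admissibility forces $q>1$ and $t_0>0$. In both cases $w$ is exceptional. □

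For the rest of this subsection, let $w$ be admissible and not exceptional, and assume

$$g_0:=g(1/K)>1,\qquad p>2g_0.\tag{11}$$

Write $\mathbb R^p=\mathbb C\times\mathbb R^{p-2}$, $x=(z,h)$, $\rho=|z|^2$ and $\tau=\|x\|^2$. In the integrals below, $w$, $\psi$ and their derivatives are evaluated at $\tau$. Let $\sigma$ be Lebesgue measure on the shell $\{\tau\in I\}$.

**Lemma 7** *There is a finite measure $\nu_0\ge\delta\sigma$, with $\delta>0$, that has compact support in $\mathbb R^p\setminus\{0\}$, is invariant under $O(2)\times O(p-2)$, and satisfies*

$$\int\psi\,d\nu_0=\int(w+\rho w')\,d\nu_0=0.\tag{12}$$

*It can be chosen so that the numbers*

$$W_0=\int w\,d\nu_0,\qquad D=\int\tau\psi'\,d\nu_0,\qquad\kappa=\int(\psi'+\rho\psi'')\,d\nu_0,\qquad M=\frac{-2\int\|h\|^2w'\,d\nu_0}{(p-2)W_0}$$

*satisfy $0<D/W_0<2$, $\kappa\ne0$ and $0\le M<1$.*

**Proof:** For $0<\rho_1<\tau_1$, let $\omega$ be the uniform measure of mass $1/w(\tau_1)$ on $\{\rho=\rho_1,\ \tau=\tau_1\}$. Then

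$$\int\psi\,d\omega=K\tau_1-1,\qquad\int(w+\rho w')\,d\omega=1-\rho_1g(\tau_1)/\tau_1.$$

Thus $\nu_0=\omega+\delta\sigma$ satisfies (12) if

$$\tau_1=\frac{1-\delta\int\psi\,d\sigma}K,\qquad\rho_1=\frac{\tau_1}{g(\tau_1)}\Bigl(1+\delta\int(w+\rho w')\,d\sigma\Bigr).$$

As $\delta\to0$, we have $\tau_1\to1/K$ and $\rho_1/\tau_1\to1/g_0<1$. At $1/K$ we have $\psi'=Kw$ and $\psi''=2Kw'$. Hence

$$W_0\to1,\qquad D\to1,\qquad\kappa\to-K,\qquad M\to\frac{2(g_0-1)}{p-2}<1.$$

Any sufficiently small $\delta$ will do. □

The next lemma is the classical computation of the first Lyapunov coefficient in a Hopf bifurcation (see [10]), in the form we need.

**Lemma 8** *Let $b_1,b_3\in\mathbb R$ and $b_2\in\mathbb C$ satisfy $b_1\operatorname{Im}b_2-b_3=1$. Put $b_0=b_1+\bar b_2$ and*

$$N(Z)=(\lambda+\mathrm i)Z+b_1Z^2+b_2|Z|^2+b_3|Z|^2Z,$$

$$\Lambda(Z)=\ln|Z|+\operatorname{Re}(\mathrm ib_0Z)-\tfrac12\operatorname{Re}(b_0b_1Z^2).$$

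*If $\varrho>0$ is small and $\lambda=\varrho^2$, then*

$$\mathcal A=\{0<|Z|\le3\varrho:\ \ln(\varrho/2)\le\Lambda(Z)\le\ln(2\varrho)\}$$

*is a nonempty compact subset of $\{\varrho/3<|Z|<3\varrho\}$, on which $\operatorname{Im}(N/Z)>0$. The derivative of $\Lambda$ along $N$ is positive on the level $\ln(\varrho/2)$ and negative on the level $\ln(2\varrho)$.*

**Proof:** For $|Z|\le3\varrho$ we have $\Lambda=\ln|Z|+O(\varrho)$ and $N/Z=\mathrm i+O(\varrho)$. This gives the first assertions. The derivative of $\Lambda$ along $N$ is the sum of

$$\begin{aligned}
\operatorname{Re}(N/Z)&=\lambda+\operatorname{Re}(b_0Z)+b_3|Z|^2,\\
\operatorname{Re}(\mathrm ib_0N)&=-\operatorname{Re}(b_0Z)+\operatorname{Re}(\mathrm ib_0b_1Z^2)-b_1(\operatorname{Im}b_2)|Z|^2+O(\varrho^3),\\
-\operatorname{Re}(b_0b_1ZN)&=-\operatorname{Re}(\mathrm ib_0b_1Z^2)+O(\varrho^3).
\end{aligned}$$

This sum is $\varrho^2-|Z|^2+O(\varrho^3)$. On the two levels it equals $\frac34\varrho^2+O(\varrho^3)$ and $-3\varrho^2+O(\varrho^3)$ respectively. □

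**Theorem 3** *Let $w$ be admissible and not exceptional, let $\theta\in(0,1]$, and assume (11). Then the algorithm oscillates in $\mathbb R^p$.*

**Proof:** *Choice of the measure.* Let $\beta$ and $\lambda$ be real numbers, to be fixed below. For small $\varepsilon>0$ we construct $\nu_\varepsilon=\nu_0+f_\varepsilon\sigma$ whose integrals satisfy

$$\begin{gathered}
\int\psi=0,\qquad\int(w+\rho w')=-\lambda\varepsilon^2,\qquad\int w'z^2=\mathrm i\varepsilon^2,\qquad\int w''z^3=0,\\
\int wz=0,\qquad\int\tau w'z=-\mathrm i\varepsilon,\qquad\int\psi'z=-D\varepsilon,\qquad\int(2w'+\rho w'')z=\beta\varepsilon.
\end{gathered}\tag{13}$$

Consider the two real integrands and the real and imaginary parts of the other six. We claim that these fourteen functions are linearly independent in $L^2(\sigma)$.

Different frequencies in $\arg z$ are orthogonal, so each frequency can be treated separately. On the shell, $\rho$ varies freely in $(0,\tau)$. By Lemma 6, neither $w'$ nor $w''$ vanishes identically on $I$. This settles the frequencies $0$, $2$ and $3$. For frequency $1$, comparing coefficients of $\rho$ removes $2w'+\rho w''$ from any relation. The remaining functions $w$, $\tau w'$ and $\psi'=Kw+K\tau w'-w'$ are independent by Lemma 6. The claim follows.

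All eight integrals vanish for $\nu_0$, by (12) and symmetry. Inverting the Gram matrix therefore gives a real function $f_\varepsilon$ in the span of the fourteen functions that satisfies (13), with $\sup|f_\varepsilon|=O(\varepsilon)$ on the shell. Since $\nu_0\ge\delta\sigma$, the measure $\nu_\varepsilon$ is positive for small $\varepsilon$. It is invariant under $O(p-2)$.

*Expansion of the map.* Write $a=(\xi,\zeta)$ and $F=(F_1,F_2)$ in $\mathbb C\times\mathbb R^{p-2}$. The supports of the measures lie in a fixed compact set avoiding $0$. Hence $W,F,G$ are smooth near $(a,u)=(0,0)$, uniformly in $\varepsilon$. For $\zeta=0$ we have $t=e^{-u}(\tau-\bar z\xi-z\bar\xi+|\xi|^2)$, and Taylor's formula gives

$$\begin{aligned}
F_1={}&\int wz-\xi\int(w+\rho w')-\bar\xi\int w'z^2-u\int\tau w'z\\
&+|\xi|^2\int(2w'+\rho w'')z+\frac{\xi^2}2\int(2w'+\rho w'')\bar z+\frac{\bar\xi^2}2\int w''z^3\\
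&+Q_3(\xi)+uQ_1(\xi)+O(|\xi|^4+|u||\xi|^2+u^2),\\[1mm]
G={}&\int\psi-2\operatorname{Re}\Bigl(\bar\xi\int\psi'z\Bigr)-u\int\tau\psi'+Q_2(\xi)+O(|\xi|^3+|u||\xi|+u^2).
\end{aligned}$$

Here $Q_d$ is homogeneous of degree $d$ in $(\xi,\bar\xi)$, and its coefficients differ by $O(\varepsilon)$ from those for $\nu_0$. For $\nu_0$, invariance under $O(2)$ gives $Q_3=\gamma_1|\xi|^2\xi$ and $Q_1=\gamma_2\xi$ with real $\gamma_1,\gamma_2$. Averaging over $\arg z$ gives $Q_2=\kappa|\xi|^2$.

The functions $W,F_1,G$ are even in $\zeta$, and $F_2$ is odd in $\zeta$. For $\nu_0$, the derivative $\partial_\zeta F_2$ at the origin is $W_0(M-1)$ times the identity. Substitute

$$\xi=\varepsilon Z,\qquad u=\varepsilon^2U,\qquad\zeta=\varepsilon^2Y,$$

and put $\kappa_1=\kappa/D\ne0$ and $H(Z)=Z+\bar Z+\kappa_1|Z|^2$. By (13), uniformly for bounded $(Z,U,Y)$,

$$\begin{aligned}
F_1&=\varepsilon^3\bigl[\lambda Z-\mathrm i\bar Z+\beta|Z|^2+\tfrac12\beta Z^2+\gamma_1|Z|^2Z+(\mathrm i+\gamma_2Z)U\bigr]+O(\varepsilon^4),\\
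G&=\varepsilon^2D\,(H(Z)-U)+O(\varepsilon^3),\\
F_2&=\varepsilon^2W_0(M-1)Y+O(\varepsilon^3),\qquad W=W_0+O(\varepsilon).
\end{aligned}$$

In the variable $v=U-H(Z)$, the map (10) becomes

$$\begin{aligned}
Z^+&=Z+\frac{\varepsilon^2}{W_0}\bigl[N(Z)+(\mathrm i+\gamma_2Z)v+O(\varepsilon)\bigr],\\
v^+&=(1-\theta D/W_0)\,v+O(\varepsilon),\\
Y^+&=MY+O(\varepsilon).
\end{aligned}\tag{14}$$

Here $N$ has the form in Lemma 8, with

$$b_1=\gamma_2+\beta/2,\qquad b_2=\gamma_2+\beta+\mathrm i\kappa_1,\qquad b_3=\gamma_1+\gamma_2\kappa_1.$$

*The trapping set.* The numbers $\gamma_1,\gamma_2,\kappa_1$ depend only on $\nu_0$, and $\kappa_1\ne0$. So we can choose $\beta$ with $b_1\operatorname{Im}b_2-b_3=1$. Then choose $\lambda$ and $\mathcal A$ by Lemma 8. Choose $\delta_1>0$ so small that the three strict sign conditions of that lemma also hold for the field $N+(\mathrm i+\gamma_2Z)v$ whenever $|v|\le\delta_1$. Let

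$$\Omega=\{Z\in\mathcal A,\ |v|\le\delta_1,\ \|Y\|\le\delta_1\}.$$

By Lemma 7, $|1-\theta D/W_0|<1$ and $0\le M<1$. Hence, for small $\varepsilon$, (14) gives $|v^+|<\delta_1$ and $\|Y^+\|<\delta_1$ on $\Omega$.

Up to $O(\varepsilon^3)$, the increment $\Lambda(Z^+)-\Lambda(Z)$ is $\varepsilon^2/W_0$ times the derivative of $\Lambda$ along the above field. By compactness, $\Lambda$ moves strictly inward on fixed neighborhoods of the two boundary levels. From the rest of $\mathcal A$, a step of size $O(\varepsilon^2)$ cannot reach those levels. Thus $T_{\nu_\varepsilon}(\Omega)\subset\operatorname{int}\Omega$.

Finally, $\operatorname{Im}((Z^+-Z)/Z)>0$ on $\Omega$ for small $\varepsilon$, so $F\ne0$ there. Lemma 5 completes the proof. □

### 4.3 Alternating centers

For $m>3$ the weight of PCA93 has a cusp at each data point. This gives a second mechanism, which needs no condition on $K$ or $p$.

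**Theorem 4** *PCA93 with the variance rule and $m>3$ oscillates in $\mathbb R^p$ for all $K>0$, $\theta\in(0,1]$ and $p\ge1$.*

**Proof:** Here $r<1/2$, and $g(t)=qt^r/(1+t^r)$ increases from $0$ to $q$. First let $p=1$.

*A two-point measure.* For $\alpha,\beta>0$, let $\nu_{\alpha,\beta}$ be supported on $\{-\alpha,\beta\}$, with $w(x^2)\,d\nu_{\alpha,\beta}$ giving these points the masses $\beta/(\alpha+\beta)$ and $\alpha/(\alpha+\beta)$. At $(a,u)=(0,0)$ we have $W=1$, $F=0$ and $G=K\alpha\beta-1$.

Take $\alpha<K^{-1/2}$ and $\beta=1/(K\alpha)$, and put $g_1=g(\alpha^2)<g_2=g(\beta^2)$. At the origin,

$$\partial_aF=J_1-1,\qquad\partial_uF=J_2,\qquad\partial_uG=J_3-1,$$

where

$$J_1=\frac{2(\beta g_1+\alpha g_2)}{\alpha+\beta},\qquad J_2=\frac{\alpha\beta(g_2-g_1)}{\alpha+\beta},\qquad J_3=\frac{(\beta-\alpha)(g_2-g_1)}{\alpha+\beta}.$$

These numbers are positive, and

$$\tfrac12J_1+J_3=\frac{\alpha g_1+\beta g_2}{\alpha+\beta}<q.$$

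We can choose $\alpha$ so that $J_1<1$ and $J_3<1$. Indeed, $J_1\to0$ as $\alpha\to0$, while $J_1\to2g(1/K)$ and $J_3\to0$ as $\alpha\to K^{-1/2}$. If $g(1/K)<1/2$, take $\alpha$ close to $K^{-1/2}$. Otherwise choose $\alpha$ with $2r<J_1<1$, which gives $J_3<q-r=1$.

Put $J_0=\partial_aG(0,0)$ and $J_4=1-\theta(1-J_3)\in(0,1)$.

*Points near the origin.* For $z\ne\pm1$ let $f_z(Z)=|Z-z|^{2r}$, and consider the convex cone generated by the vectors

$$\bigl(f_z(1)-f_z(-1),\ f_z'(1),\ f_z'(-1)\bigr)\in\mathbb R^3.$$

Let $z$ approach $1$ or $-1$ from either side. Since $2r<1$, the closure of the cone contains $(0,\pm1,0)$ and $(0,0,\pm1)$. The choices $z=\pm2$ give first coordinates of both signs. So the cone is dense, and being convex it equals $\mathbb R^3$.

Consequently there are finitely many $z_i\ne\pm1$, masses $M_i>0$ and a real number $e_0$ such that

$$\varphi(Z)=e_0+J_0Z+m\sum_iM_i|Z-z_i|^{2r}$$

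satisfies

$$\varphi(\pm1)=\pm\frac{(1+J_1)(1+J_4)}{\theta J_2},\qquad\varphi'(\pm1)=0.$$

Let $\nu_\varepsilon$ be $\nu_{\alpha,\beta_\varepsilon}$ together with masses $\varepsilon^{1-2r}M_i$ at the points $\varepsilon z_i$, where $\beta_\varepsilon\to\beta$ is defined by

$$K\alpha\beta_\varepsilon-1=\varepsilon^{1-2r}\sum_iM_i+\varepsilon e_0.$$

*The trapping set.* Put $a=\varepsilon Z$ and $u=\varepsilon U$. As $t\to0$ we have $\psi(t)=-1+mt^r+o(t^r)$. Hence, uniformly for bounded $(Z,U)$,

$$W=1+o(1),\qquad F=\varepsilon\bigl[(J_1-1)Z+J_2U+o(1)\bigr],\qquad G=\varepsilon\bigl[\varphi(Z)+(J_3-1)U+o(1)\bigr].$$

By (10), the rescaled map converges uniformly on compact sets to

$$S(Z,U)=\bigl(J_1Z+J_2U,\ J_4U+\theta\varphi(Z)\bigr).$$

This map exchanges the two points $\pm(1,-(1+J_1)/J_2)$. It has the same triangular Jacobian at both, with eigenvalues $J_1,J_4\in(0,1)$. Choose a norm in which this matrix is a contraction. Then $S$ maps each of two small closed balls around these points into the interior of the other. The same holds for $T_{\nu_\varepsilon}$ when $\varepsilon$ is small. The sign of $a$ changes at every step, so $F\ne0$ on the balls, and Lemma 5 applies.

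For $p>1$, place $\nu_\varepsilon$ on a line. Then $a^+$ always lies on that line. By continuity, the product of the trapping set with a small closed ball in the transverse directions satisfies the hypotheses of Lemma 5. □

### 4.4 Characterization theorem

**Theorem 5 (Weights for which the variance rule converges)** *Let $w$ be admissible, $\theta\in(0,1]$ and $p\ge3$. The following are equivalent for the variance rule.*

1. *The states converge in $\mathbb R^p\times[0,\infty)$ for every $K>0$, every data set in $\mathbb R^p$ with two distinct points, and every initial state.*
2. *There is no $K>0$ for which the algorithm oscillates in $\mathbb R^p$.*
3. *The weight $w$ is exceptional.*

**Proof:** Assume 3. The constant $C_1$ cancels from the iteration, and $C_2$ is removed by replacing $(\eta,K)$ with $(\eta/C_2,K/C_2)$. We are then in Case I, or in Case II with $m=q/(q-1)$. So Theorem 2 gives 1. Clearly 1 implies 2.

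Suppose now that $w$ is not exceptional. The positive function $tw(t)$ tends to zero at both ends of $(0,\infty)$, and its derivative is $w(1-g)$. So $g$ takes values below $1$ and above $1$. By continuity there is $K>0$ with $1<g(1/K)<3/2$. Then (11) holds, and Theorem 3 shows that 2 fails. □

**Corollary 1** *Consider PCA93 with the variance rule and $\theta\in(0,1]$.*

1. *If $m=2$, the conclusions of Theorem 2 hold for all $K$ and $p$.*
2. *If $m\ne2$, $K<(m-1)^{1-m}$ and $p>2q/(1+K^r)$, the algorithm oscillates in $\mathbb R^p$.*
3. *For $K=1$, it oscillates if $1<m<2$ and $p>m/(m-1)$, and also if $m>3$ and $p\ge1$.*

*In particular, in each dimension $p\ge3$, PCA93 converges for all $K$, data and initial states if and only if $m=2$.*

**Proof:** Part 1 is Case II of Theorem 2.

For $m\ne2$, the ratio $g(t)/t=qt^{r-1}/(1+t^r)$ tends to $0$ or $\infty$ as $t\to0$. For an exceptional weight it has a finite positive limit. So the weight of PCA93 is not exceptional. Moreover, $g(1/K)=q/(1+K^r)$ exceeds $1$ exactly when $K<r^{1/r}=(m-1)^{1-m}$. Part 2 now follows from Theorem 3.

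Part 3 follows from part 2 and Theorem 4, since $(m-1)^{1-m}>1$ for $1<m<2$. The last statement follows from Theorem 5. □

## 5 Conclusion

Fixed scales are not needed for the convergence of PCA96, PCA03, PCA06, or PCA93 with $m=2$, provided that collapse onto a data point is counted as a limit. The same is true of PCA93 with any $m>1$ under the modified rule (3). The proof has three steps.

**S1.** (Ascent) The scale-normalized function (6) has a minorant that the center and scale updates increase.

**S2.** (Compactness or collapse) A small scale forces the center close to a data point, which then captures the cluster.

**S3.** (Finite length) In the absence of collapse, the gradient inequality bounds the length of the sequence.

For every nonexceptional admissible weight, the variance rule oscillates for suitable $K$ in each dimension $p\ge3$, whatever relaxation $\theta\in(0,1]$ is used. For PCA93 with $m\ne2$, the concern about stability raised in [7] is therefore justified.

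We have not determined all pairs $(m,K)$ for which PCA93 converges under the variance rule. In particular, the case $K=1$ with $2<m\le3$ remains open. We also do not know whether Theorem 5 holds for $p=1$ or $p=2$. As in [16], a limit with positive scale is not claimed to be a local optimum.

## References

[1] Absil, P.-A., Mahony, R., and Andrews, B., Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization*, Vol. 16, No. 2, 531-547, 2005.

[2] Attouch, H., and Bolte, J., On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Mathematical Programming*, Vol. 116, 5-16, 2009.

[3] Fujisawa, H., and Eguchi, S., Robust parameter estimation with a small bias against heavy contamination, *Journal of Multivariate Analysis*, Vol. 99, No. 9, 2053-2081, 2008.

[4] Höppner, F., and Klawonn, F., A contribution to convergence theory of fuzzy c-means and derivatives, *IEEE Transactions on Fuzzy Systems*, Vol. 11, No. 5, 682-694, 2003.

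[5] Kent, J.T., Tyler, D.E., and Vardi, Y., A curious likelihood identity for the multivariate t-distribution, *Communications in Statistics - Simulation and Computation*, Vol. 23, No. 2, 441-453, 1994.

[6] Koutroumbas, K.D., Xenaki, S.D., and Rontogiannis, A.A., On the convergence of the sparse possibilistic c-means algorithm, arXiv:1508.01057.

[7] Krishnapuram, R., and Keller, J.M., A possibilistic approach to clustering, *IEEE Transactions on Fuzzy Systems*, Vol. 1, No. 2, 98-110, 1993.

[8] Krishnapuram, R., and Keller, J.M., The possibilistic c-means algorithm: insights and recommendations, *IEEE Transactions on Fuzzy Systems*, Vol. 4, No. 3, 385-393, 1996.

[9] Kurdyka, K., On gradients of functions definable in o-minimal structures, *Annales de l'Institut Fourier*, Vol. 48, No. 3, 769-783, 1998.

[10] Kuznetsov, Y.A., *Elements of Applied Bifurcation Theory*, 3rd ed., New York: Springer, 2004.

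[11] Miller, C., Expansions of the real field with power functions, *Annals of Pure and Applied Logic*, Vol. 68, No. 1, 79-94, 1994.

[12] Notsu, A., Komori, O., and Eguchi, S., Spontaneous clustering via minimum γ-divergence, arXiv:1304.7867.

[13] Xenaki, S.D., Koutroumbas, K.D., and Rontogiannis, A.A., A novel adaptive possibilistic clustering algorithm, arXiv:1412.3613.

[14] Yamasaki, R., and Tanaka, T., Convergence analysis of mean shift, arXiv:2305.08463.

[15] Yang, M.-S., and Wu, K.-L., Unsupervised possibilistic clustering, *Pattern Recognition*, Vol. 39, No. 1, 5-21, 2006.

[16] Zhou, J., Cao, L., and Yang, N., On the convergence of some possibilistic clustering algorithms, *Fuzzy Optimization and Decision Making*, Vol. 12, No. 4, 415-432, 2013.
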